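\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\grad}{grad}
\newcommand{\uo}{u_{opt}}
\newcommand{\E}{\mathbb{E}}

\title{The Sharp Asymptotic Rate of Iterative TV Minimization on the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niyobuhungiro, Setterqvist, \AA str\"om and Baravdish proved that cyclic coordinate descent on edge flows converges to the minimizer of the total variation (TV) denoising problem on a graph. We determine the worst-case rate of their algorithm to leading order. On every graph with $N$ vertices, for every enumeration of the edges and all data, the error after $n$ sweeps decays at least like $\exp(-(1-O(N^{-1/4}))\pi^2n/N^2)$. The constant $\pi^2$ is optimal for each enumeration of each simple graph with a Hamiltonian path, in particular on the pixel grid. No enumeration-independent contraction bound for the dual gap over a single sweep can give more than half of this constant, and the result fails if the enumeration changes between sweeps. After an explicit number of sweeps, $N$ can be replaced by the size of the largest flat zone of the minimizer.
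\end{abstract}

\section{Introduction}
\subsection{Background}
Total variation denoising, also called the ROF model after \cite{ROF}, restores an image from a noisy observation $u_0$ by balancing fidelity to the data against the size of the jumps. On a graph $G=(V,E)$ with $N$ vertices and $M$ edges, the restored image $\uo$ is the minimizer of
\begin{equation}\label{eq:rof}
\tfrac12\|u_0-u\|_2^2+t\|\grad u\|_1 ,
\end{equation}
where $t>0$. The pixel grid gives the anisotropic ROF model.

Many iterative methods for this problem work with its dual, as in \cite{Cha}. A particularly simple one is due to Niyobuhungiro, Setterqvist, \AA str\"om and Baravdish \cite{NSAB}. It keeps a flow $g:E\to[-t,t]$, visits the edges in a fixed order, and minimizes $\|u_0-\diver g\|_2$ over the flow on the current edge. Write $T$ for one such sweep. The main theorem of \cite{NSAB} states that $u_0-\diver(T^ng)\to\uo$. Its proof uses compactness, and the rate is left there for future work.

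That the convergence is linear follows from the general theory of coordinate descent, see Luo and Tseng \cite{LT} and Wang and Lin \cite{WL}. Recently, Gladin and Ibodova \cite{GI} sharpened the bound of \cite{WL} for box-constrained quadratics, and Park \cite{Park} characterized the best contraction factor of the objective gap by a variational identity. These recent results concern the worst single sweep, and their constants remain to be estimated for a given class of problems.

Explicit bounds are known for related methods, because \eqref{eq:rof} is an instance of decomposable submodular minimization. Nishihara, Jegelka and Jordan \cite{NJJ} obtained the first uniform linear rate for parallel projections and asked about cyclic updates. Count the passes over the edges needed to reduce the error by a fixed factor. Parallel projections then need $O(N^2M)$ passes \cite{ENV}, or $O(NM)$ in the version of \cite{LM}, and random coordinate descent needs $O(N^2)$ in expectation \cite{ENV}. For the cyclic method, inserting the growth constant of \cite{ENV} into the scalar form of the bound in \cite{GI} gives $O(D^2N^2)$ sweeps, where $D$ is the maximal degree. Local rates for the projected gradient method on the graph are studied in \cite{Ye}.

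Without the constraint $|g|\le t$, each step averages two values. For such processes Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} proved an $O(N^2)$ bound by sorting the values. They need averaging weights that are bounded below, which the constraint destroys. On a path, the unconstrained iteration is the Gauss--Seidel method for the discrete Laplacian, whose rate $\cos^2(\pi/N)$ is classical \cite{Young}.

\subsection{Summary of main contributions and motivation}
For a graph with a given enumeration of its edges, define the worst-case rate
\[
\rho=\sup_{u_0,\,t,\,g}\ \limsup_{n\to\infty}\|u_0-\diver(T^ng)-\uo\|_\infty^{1/n},
\]
and put
\begin{equation}\label{eq:tau}
\tau_N=\frac{N^2}{\pi^2}\bigl(1+72N^{-1/4}\bigr)^3 .
\end{equation}
Our main result, Theorem \ref{thm:main}, is an error bound proportional to $e^{-n/\tau_N}$. It holds from the first sweep on, for every graph and enumeration, and needs no nondegeneracy assumption. Together with Theorem \ref{thm:lower} it shows that, for \emph{every} enumeration of the pixel grid or of any other simple graph with a Hamiltonian path,
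\begin{equation}\label{eq:summary}
\cos^2\frac{\pi}{N}\le\rho\le e^{-1/\tau_N},\qquad\text{and hence}\qquad
\rho=1-\frac{\pi^2}{N^2}+O(N^{-9/4}).
\end{equation}
Corollary \ref{cor:flat} replaces $N$ by the size of the largest flat zone of $\uo$, again with the optimal leading constant.

The upper bound cannot be obtained by iterating a contraction bound for the dual gap over one sweep. Proposition \ref{prop:alt} shows that one sweep may be only half as effective as \eqref{eq:summary} suggests, and that this can last forever if the order is reversed after each sweep. We therefore study about $\sqrt N$ sweeps at once. We follow a random set of vertices backwards in time. Its size performs a simple random walk, and a counting lemma shows that a fixed order forces this walk to make almost two steps per sweep.

The use of partial sums of sorted values to measure convergence goes back to Lov\'asz and Simonovits \cite{LS}. Our random sets are a variant of the voter model \cite{HL}, used in the spirit of the evolving sets of Morris and Peres \cite{MP}. The new ingredients are the counting lemma and the treatment of edges on which the constraint becomes active.

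We do not determine $\rho$ exactly for finite $N$. Also, our subject is the algorithm of \cite{NSAB} itself; accelerated methods have better worst-case bounds \cite{ENV}.

\subsection{Overview}
Section \ref{sec:not} contains a fact about sorted sums and the counting lemma. Section \ref{sec:rate} recalls the algorithm and proves the upper bound. The matching examples are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Notation and definitions}\label{sec:not}
Throughout, $V$ is a set with $N\ge2$ elements. For $f:V\to\mathbb R$ and $S\subset V$ we write $f(S)=\sum_{v\in S}f(v)$. All $\ell^p$ norms are unweighted.

\subsection{Lorenz curves}
\begin{definition}
The \emph{Lorenz curve} of $f$ is $L_k(f)=\min_{|S|=k}f(S)$, $0\le k\le N$.
\end{definition}
Thus $L_k(f)$ is the sum of the $k$ smallest values of $f$. It is convex in $k$, and it is concave and permutation invariant in $f$. The next lemma is a form of the classical principle of transfers \cite{MOA}.

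\begin{lemma}\label{lem:transfer}
Let $0\le2\delta\le f(x)-f(y)$, and let $f'$ be obtained from $f$ by subtracting $\delta$ at $x$ and adding $\delta$ at $y$. Then $L_k(f')\ge L_k(f)$ for all $k$, and
\[
\sum_{k=1}^{N-1}\bigl(L_k(f')-L_k(f)\bigr)\ge\delta .
\]
\end{lemma}
\begin{proof}
The function $f'$ is a convex combination of $f$ and of $f$ with its values at $x$ and $y$ exchanged. So a concave functional that is invariant under this exchange does not decrease from $f$ to $f'$. This proves the first claim. Next,
\[
\sum_{k=1}^{N-1}L_k(f)=\sum_{\{v,w\}}\min\{f(v),f(w)\},
\]
where the sum is over two-element subsets, since both sides count the $i$th smallest value $N-i$ times. The term $\{x,y\}$ grows by $\delta$. The sum of the other terms is concave and invariant under the exchange.
\end{proof}

\subsection{Some combinatorics}
We say that an ordered pair $(x,y)$ \emph{enters} $S$ if $x\notin S$ and $y\in S$. The following lemma is the only place where we use that the order is the same in all sweeps.

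\begin{lemma}\label{lem:count}
Let $K,M\ge1$ and $S_0,\dots,S_{KM}\subset V$. Let $x_0,\dots,x_\ell$ be distinct elements such that $x_0$ lies in none of these sets and $x_\ell$ in all of them. Suppose that for each $1\le q\le\ell$ there is $p_q\in\{0,\dots,M-1\}$ such that $(x_{q-1},x_q)$ enters none of the sets $S_{jM+p_q}$, $0\le j<K$. Then
\[
\sum_{i=1}^{KM}|S_i\triangle S_{i-1}|\ \ge\ 2K-\omega,\qquad\text{where }\ \omega=\max_i|S_i|-\min_i|S_i| .
\]
\end{lemma}
\begin{proof}
The left-hand side counts the changes of membership. We count them in the $K$ \emph{periods} $jM\le i\le(j+1)M$. Let $f_q(i)=1$ if $x_q\in S_i$ and $f_q(i)=0$ otherwise. Then $f_0=0$, $f_\ell=1$ and
\begin{equation}\label{eq:constraint}
f_q(jM+p_q)\le f_{q-1}(jM+p_q).
\end{equation}
Call $j\in\{0,\dots,K\}$ \emph{ordered} if $f_q(jM)$ is nondecreasing in $q$.

If $j$ is not ordered, the word $f_0(jM)\cdots f_\ell(jM)$ starts with $0$, ends with $1$ and contains $10$. Hence two disjoint pairs $(x_{q-1},x_q)$ enter $S_{jM}$. Each of them fails to enter at some index of every period. So a period with endpoint $jM$ contains at least two changes. If no $j$ is ordered, we are done. Otherwise let $j_1$ and $j_2$ be the first and the last ordered index. The periods before $j_1M$ and after $j_2M$ contribute at least two changes each. It remains to find $2(j_2-j_1)-\omega$ changes between $j_1M$ and $j_2M$.

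Consider one period and shift its indices to $0,\dots,M$. For $0<q<\ell$ put $\alpha_q=f_q(p_{q+1})-f_q(p_q)$. By \eqref{eq:constraint},
\begin{equation}\label{eq:alpha}
\sum_{0<q<\ell}\alpha_q\ge\sum_{0<q<\ell}\bigl(f_{q+1}(p_{q+1})-f_q(p_q)\bigr)=f_\ell(p_\ell)-f_1(p_1)=1 .
\end{equation}
If $p_q\le p_{q+1}$, the number of changes of $x_q$ in this period is at least
\[
\bigl(f_q(0)-f_q(p_q)\bigr)+\alpha_q+\bigl(f_q(p_{q+1})-f_q(M)\bigr)=2\alpha_q-\bigl(f_q(M)-f_q(0)\bigr).
\]
If $p_q>p_{q+1}$, it is at least
\[
\bigl(f_q(p_{q+1})-f_q(0)\bigr)+\alpha_q+\bigl(f_q(M)-f_q(p_q)\bigr)=2\alpha_q+\bigl(f_q(M)-f_q(0)\bigr).
\]
For a given $q$ the same case occurs in every period, so the last terms telescope. By \eqref{eq:alpha}, the elements of $P=\{x_0,\dots,x_\ell\}$ therefore change at least
\[
2(j_2-j_1)-z\quad\text{times, where}\quad z=\sum_q|f_q(j_2M)-f_q(j_1M)| ,
\]
between $j_1M$ and $j_2M$. Since $j_1$ and $j_2$ are ordered, one of the sets $S_{j_1M}\cap P$ and $S_{j_2M}\cap P$ contains the other, and their sizes differ by $z$. The sizes of $S_{j_1M}\setminus P$ and $S_{j_2M}\setminus P$ then differ by at least $z-\omega$. This gives at least $z-\omega$ further changes outside $P$.
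\end{proof}

\section{The rate of iterative TV minimization on the graph}\label{sec:rate}
\subsection{Problem formulation}
\subsubsection{Graph notations}
Let $G=(V,E)$ be a directed graph without loops, not necessarily connected, with edges $e_1,\dots,e_M$. For $e=(v,w)$ put $\grad f(e)=f(w)-f(v)$, and let $\diver$ be the adjoint of $\grad$. By a \emph{flow} we mean a function $g:E\to[-t,t]$, and we write
\[
u_g=u_0-\diver g .
\]
A flow $g^*$ is \emph{optimal} if it minimizes $\|u_g\|_2$. We use the dual description of the minimizer of \eqref{eq:rof} from \cite{NSAB}: $\uo=u_{g^*}$ for every optimal flow $g^*$.

Each edge $e=(v,w)$ gives two \emph{arcs}, with \emph{residual capacities}
\[
r_g(w\to v)=t-g(e),\qquad r_g(v\to w)=t+g(e).
\]
So $r_g(x\to y)$ is the amount of $u_g$ that can still be moved from $x$ to $y$ along the edge. Let $r_g(S)$ be the sum of $r_g$ over the arcs that enter $S$. The sum $u_g(S)+r_g(S)$ equals $u_0(S)$ plus $t$ times the number of edges between $S$ and its complement. Hence any two flows satisfy
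\begin{equation}\label{eq:cut}
u_{g'}(S)-u_g(S)=r_g(S)-r_{g'}(S).
\end{equation}
The partial derivative of $\frac12\|u_g\|_2^2$ in $g(e)$ is $-\grad u_g(e)$. By convexity, $g$ is optimal if and only if every arc satisfies
\begin{equation}\label{eq:kkt}
r_g(x\to y)>0\quad\Longrightarrow\quad u_g(x)\le u_g(y).
\end{equation}
We fix an optimal flow $g^*$.

\subsubsection{Description of the error by Lorenz curves}
Define the \emph{deficits} of a flow and their sum by
\[
d_k(g)=L_k(\uo)-L_k(u_g),\qquad\sigma(g)=\sum_{k=1}^{N-1}d_k(g).
\]
We have $d_0=d_N=0$, since $u_g(V)=u_0(V)$. The nonnegativity in the next lemma is a known property of minimum norm points of base polytopes \cite{Fuj,DR}; see \cite{KSS} for the graph setting. We include the short proof.

\begin{lemma}\label{lem:deficit}
For every flow $g$, all $d_k(g)$ are nonnegative and
\[
\|u_g-\uo\|_\infty\le\max_kd_k(g)\le\tfrac12\|u_g-\uo\|_1 .
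\]
\end{lemma}
\begin{proof}
Let $\lambda$ be a value of $\uo$, and put $A=\{\uo<\lambda\}$ and $B=\{\uo\le\lambda\}$. By \eqref{eq:kkt}, $r_{g^*}(A)=r_{g^*}(B)=0$. So \eqref{eq:cut} gives
\[
u_g(A)\le\uo(A)=L_{|A|}(\uo),\qquad u_g(B)\le\uo(B)=L_{|B|}(\uo).
\]
Thus $d_{|A|},d_{|B|}\ge0$. For $|A|\le k\le|B|$ the curve $L_k(\uo)$ is affine and $L_k(u_g)$ is convex, so $d_k\ge0$. These ranges cover all $k$.

For $v\in B\setminus A$ we have
\begin{align*}
u_g(v)&=u_g(B)-u_g(B\setminus\{v\})\le L_{|B|}(\uo)-L_{|B|-1}(u_g)=\lambda+d_{|B|-1},\\
u_g(v)&=u_g(A\cup\{v\})-u_g(A)\ge L_{|A|+1}(u_g)-L_{|A|}(\uo)=\lambda-d_{|A|+1}.
\end{align*}
This proves the left inequality. Finally, if $|S|=k$ and $u_g(S)=L_k(u_g)$, then
\begin{equation}\label{eq:dS}
d_k(g)\le\uo(S)-u_g(S).
\end{equation}
The right inequality follows because $\uo-u_g$ has sum zero.
\end{proof}

\subsection{Algorithm}
The algorithm of \cite{NSAB} iterates $T=T_M\cdots T_1$. The \emph{update} $T_l$ changes only the flow on $e_l$, and replaces it by the point of $[-t,t]$ nearest to
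\[
g(e_l)+\tfrac12\grad u_g(e_l).
\]
The parallel version in \cite{NSAB}, which uses an edge colouring, corresponds to a particular enumeration. We write $u^{(n)}=u_{T^ng}$. Two properties follow directly from the definition.
\begin{itemize}
\item[(U1)] An update moves the amount $\delta=|T_lg(e_l)-g(e_l)|$ from the endpoint with the larger value of $u_g$ to the other endpoint, and $2\delta\le|\grad u_g(e_l)|$.
\item[(U2)] Directly after the update, both arcs of $e_l$ satisfy \eqref{eq:kkt}.
\end{itemize}
By (U1) and Lemma \ref{lem:transfer},
\begin{equation}\label{eq:mono}
d_k(T_lg)\le d_k(g)\ \text{ for all }k,\qquad\|T_lg-g\|_1\le\sigma(g)-\sigma(T_lg).
\end{equation}
We also need that a sweep which changes the flow only a little ends close to the minimizer.

\begin{lemma}\label{lem:post}
For every flow $g$ we have $\|u_{Tg}-\uo\|_\infty\le2\|Tg-g\|_1$.
\end{lemma}
\begin{proof}
Put $g'=Tg$ and $u=u_{g'}$. Let $m^+(x)$ and $m^-(x)$ be the total amounts received and given away by $x$ during the sweep. Each of $m^+$ and $m^-$ has sum $\|g'-g\|_1$. If $r_{g'}(x\to y)>0$, then by (U2) the value at $x$ was at most the value at $y$ directly after the update of this edge. Hence
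\begin{equation}\label{eq:drop}
u(x)-u(y)\le m^+(x)+m^-(y).
\end{equation}

Suppose that $u(v)>\uo(v)$. Let $Z$ be the set of vertices, including $v$, that can be reached from $v$ along arcs with $r_{g'}>r_{g^*}$. Applying \eqref{eq:cut} to $V\setminus Z$ gives $u(Z)\le\uo(Z)$. So some $w\in Z$ has $u(w)<\uo(w)$. Take a simple path of such arcs from $v$ to $w$. Each of its arcs $x\to y$ satisfies \eqref{eq:drop}. It also has $r_{g^*}(y\to x)=2t-r_{g^*}(x\to y)>0$, and so $\uo(y)\le\uo(x)$. Therefore $u(w)<\uo(w)\le\uo(v)$, and summing \eqref{eq:drop} along the path yields
\[
u(v)-\uo(v)\le u(v)-u(w)\le2\|g'-g\|_1 .
\]
The case $u(v)<\uo(v)$ follows by replacing $(u_0,g)$ with $(-u_0,-g)$.
\end{proof}

\subsection{Convergence results}
Theorem \ref{thm:main} rests on the following estimate for $K$ consecutive sweeps. Given an integer $K\ge2$ and a real number $b\ge2K$, put
\begin{equation}\label{eq:param}
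\vartheta=\frac{\pi}{N+2b},\qquad\varphi(k)=\sin\bigl(\vartheta(k+b)\bigr),\qquad
\gamma=2K(1-\cos\vartheta)\Bigl(1-\frac{2K}{b}\Bigr)\Bigl(1-\sqrt{2/K}\Bigr),
\end{equation}
and let $\Lambda(g)=\max_{0\le k\le N}d_k(g)/\varphi(k)$.

\begin{proposition}\label{prop:window}
Let $g$ be a flow and $\eta=\sigma(g)-\sigma(T^Kg)$. Then for all $0\le k\le N$,
\[
d_k(T^Kg)\le\max\bigl\{6\eta,\ (1-\gamma)\Lambda(g)\varphi(k)\bigr\}.
\]
\end{proposition}
\begin{proof}
Let $g_0=g,g_1,\dots,g_{KM}=T^Kg$ be the flows after the successive updates, and put $w_i=u_{g_i}$. By \eqref{eq:mono},
\begin{equation}\label{eq:move}
\sum_{i=1}^{KM}\|g_i-g_{i-1}\|_1\le\eta .
\end{equation}
Call an arc \emph{open} if its residual capacity is positive for all of $g_0,\dots,g_{KM}$. Call $Y\subset V$ \emph{blocked} if no open arc enters $Y$. Fix a set $S$ with $|S|=k$ and $w_{KM}(S)=L_k(w_{KM})$.

\medskip\noindent\emph{Case 1: some blocked set $Y$ satisfies $|Y\triangle S|\le2K$.}
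By \eqref{eq:move}, some $1\le j\le K$ has $\|g_{jM}-g_{(j-1)M}\|_1\le\eta/K$. Lemma \ref{lem:post} gives $\|w_{jM}-\uo\|_\infty\le2\eta/K$. Each arc entering $Y$ has residual capacity zero at some index, and these arcs belong to distinct edges. So \eqref{eq:cut} and \eqref{eq:move} give
\[
\uo(Y)-w_{jM}(Y)\le r_{g_{jM}}(Y)\le\eta .
\]
Replacing $Y$ by $S$ changes the left-hand side by at most $2K\cdot2\eta/K=4\eta$. Moreover $w_{jM}(S)-w_{KM}(S)\le\eta$ by \eqref{eq:move}. Hence \eqref{eq:dS} yields $d_k(T^Kg)\le6\eta$.

\medskip\noindent\emph{Case 2: there is no such set.}
We proceed in three steps.

\smallskip\noindent\emph{Step 1: random sets.}
Let $\xi_1,\dots,\xi_{2K}$ be independent uniform signs and put $X_j=k+\xi_1+\dots+\xi_j$. Starting from $S_{KM}=S$, we define $S_{i-1}$ from $S_i$ as follows. Suppose that the edge treated in the $i$th update has an arc $x\to y$ which enters $S_i$ and satisfies $w_i(x)\le w_i(y)$. Then we make a \emph{jump}, using the next unused sign:
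\[
S_{i-1}=S_i\cup\{x\}\ \text{ if the sign is }+1,\qquad S_{i-1}=S_i\setminus\{y\}\ \text{ if it is }-1 .
\]
Otherwise we put $S_{i-1}=S_i$. We stop when $2K$ jumps have been made or the index $0$ has been reached. Let $\iota$ be the final index and $\nu$ the number of jumps. Then $\nu$ is a stopping time for the signs, and $|S_\iota|=X_\nu$.

We claim that $w_i(S_i)$ is a supermartingale as $i$ decreases. After a jump, $S_{i-1}$ contains both endpoints of the edge or neither, so $w_{i-1}(S_{i-1})=w_i(S_{i-1})$. The conditional mean of this quantity is
\[
w_i(S_i)+\tfrac12\bigl(w_i(x)-w_i(y)\bigr)\le w_i(S_i).
\]
If there is no jump, then either no arc of the edge enters $S_i$, or the entering arc has $w_i(x)>w_i(y)$. In both cases (U1) shows that the update moved nothing out of $S_i$, so $w_{i-1}(S_i)\le w_i(S_i)$. This proves the claim.

By optional stopping and \eqref{eq:mono},
\[
L_k(w_{KM})=w_{KM}(S)\ge\E\,w_\iota(S_\iota)\ge\E\,L_{X_\nu}(w_\iota)\ge\E\,L_{X_\nu}(w_0).
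\]
Since $\E X_\nu=k$, Jensen's inequality gives $L_k(\uo)\le\E\,L_{X_\nu}(\uo)$. Subtracting, we obtain
\begin{equation}\label{eq:walk}
d_k(T^Kg)\le\E\,d_{X_\nu}(g)\le\Lambda(g)\,\E\,\varphi(X_\nu).
\end{equation}

\smallskip\noindent\emph{Step 2: the number of jumps.}
Let $W=\max_{0\le j\le2K}X_j-\min_{0\le j\le2K}X_j$. We show that $\nu\ge2K-W$ for every outcome of the signs. We may assume $\nu<2K$, so that all of $S_0,\dots,S_{KM}$ are defined. Let $F$ be the set of vertices whose membership changes at least once. Then $|F|<2K$.

Let $Y$ consist of $S\setminus F$ and of all vertices from which $S\setminus F$ can be reached along open arcs. This set is blocked. If $Y\subset S\cup F$, then $Y\triangle S\subset F$, which is excluded in Case 2. Hence there is a simple path $x_0\to\dots\to x_\ell$ of open arcs with $x_0\notin S\cup F$ and $x_\ell\in S\setminus F$. The vertex $x_0$ lies in no $S_i$, and $x_\ell$ lies in all of them.

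An open arc of the edge treated in the $i$th update does not enter $S_{i-1}$. Indeed, after a jump neither arc of this edge enters the set. If there is no jump, then $S_{i-1}=S_i$, and an open arc entering $S_i$ would have caused a jump by (U2). So an open arc of $e_l$ enters none of the sets $S_{jM+l-1}$, $0\le j<K$. Lemma \ref{lem:count} now gives $\nu\ge2K-W$.

By the reflection principle, $\E\max_j(X_j-k)\le\E|X_{2K}-k|\le\sqrt{2K}$, and likewise for $k-X_j$. Therefore
\begin{equation}\label{eq:nu}
\E\nu\ge2K-2\sqrt{2K}=2K\bigl(1-\sqrt{2/K}\bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: decay of the sine profile.}
We have $\frac12(\varphi(s-1)+\varphi(s+1))=\varphi(s)\cos\vartheta$. Optional stopping gives
\[
\E\,\varphi(X_\nu)=\varphi(k)-(1-\cos\vartheta)\,\E\sum_{j=0}^{\nu-1}\varphi(X_j).
\]
The function $\varphi$ is concave and nonnegative on $[-b,N+b]$, which contains $[k-b,k+b]$. As $|X_j-k|\le2K\le b$, it follows that $\varphi(X_j)\ge(1-2K/b)\varphi(k)$. With \eqref{eq:nu} we get $\E\,\varphi(X_\nu)\le(1-\gamma)\varphi(k)$, and \eqref{eq:walk} completes the proof.
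\end{proof}

We can now prove the main result. Recall $\tau_N$ from \eqref{eq:tau}.

\begin{theorem}\label{thm:main}
Let $G$ be a graph with $N\ge2$ vertices and any enumeration of its edges. For all $u_0$, all $t>0$, every initial flow $g$ and all $n\ge0$,
\begin{equation}\label{eq:main}
\|u^{(n)}-\uo\|_\infty\le6N^{1/4}\,\|u^{(0)}-\uo\|_1\ e^{-n/\tau_N}.
\end{equation}
Moreover, $T^ng$ converges to an optimal flow $g_\infty$, and $\|T^ng-g_\infty\|_1$ is at most $N$ times the right-hand side of \eqref{eq:main}.
\end{theorem}
\begin{proof}
Put $\varepsilon=N^{-1/4}$ and choose
\[
K=\lceil8\sqrt N\,\rceil,\qquad b=\frac{4K}{\varepsilon},\qquad N'=N+2b,\qquad\kappa=\frac{b}{4N'} .
\]
Then $12\le K\le9\sqrt N$, $b\ge32N^{3/4}$, $N'\le(1+72\varepsilon)N$ and $\vartheta=\pi/N'\le\pi\varepsilon/(8K)$.

We first record some elementary bounds. We have $\vartheta^2(1-\vartheta^2/12)\le2(1-\cos\vartheta)\le\vartheta^2$. Each of $1-\vartheta^2/12$, $1-2K/b$ and $1-\sqrt{2/K}$ is at least $1-\varepsilon/2\ge1/(1+\varepsilon)$. Since $(1+\varepsilon)^3\le1+7\varepsilon$, we obtain
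\begin{equation}\label{eq:gamma}
\frac{K\vartheta^2}{1+7\varepsilon}\le\gamma\le K\vartheta^2<\frac1{50},\qquad
\frac{KN}{\kappa}=\varepsilon NN'\le\frac{10\varepsilon}{\vartheta^2}.
\end{equation}
For $0\le k\le N$ we also have
\begin{equation}\label{eq:phi}
1\ge\varphi(k)\ge\sin(\vartheta b)\ge\frac{2b}{N'},\qquad\text{and hence}\qquad6\kappa\le(1-\gamma)\varphi(k).
\end{equation}

Consider the functional
\[
\Psi=\Lambda+\frac{\gamma}{\kappa}\,\sigma .
\]
By \eqref{eq:mono}, neither $\Lambda$ nor $\sigma$ increases under an update. Let $\eta=\sigma(g)-\sigma(T^Kg)$. If $\eta\le\kappa\Lambda(g)$, then Proposition \ref{prop:window} and \eqref{eq:phi} give $\Lambda(T^Kg)\le(1-\gamma)\Lambda(g)$. If $\eta>\kappa\Lambda(g)$, then the second term of $\Psi$ decreases by more than $\gamma\Lambda(g)$. In both cases
\[
\Psi(T^Kg)\le\Psi(g)-\gamma\Lambda(g).
\]
Since $\sigma\le N\Lambda$, the bounds \eqref{eq:gamma} give
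\[
\Psi\le\Bigl(\frac1\gamma+\frac N\kappa\Bigr)\gamma\Lambda,\qquad
\frac1\gamma+\frac N\kappa\le\frac{1+17\varepsilon}{K\vartheta^2}\le\frac{\tau_N}{K}.
\]
Therefore $\Psi(T^Kg)\le(1-K/\tau_N)\Psi(g)$ for every flow $g$, and $K/\tau_N\le\gamma<1/50$. Applying this $\lfloor n/K\rfloor$ times, we find
\[
\max_kd_k(T^ng)\le\Lambda(T^ng)\le\Psi(T^ng)\le e^{1/50}e^{-n/\tau_N}\Psi(g).
\]
By \eqref{eq:gamma} we have $\gamma N/\kappa\le10$, so $\Psi(g)\le11\Lambda(g)$. By Lemma \ref{lem:deficit} and \eqref{eq:phi},
\[
\Lambda(g)\le\Bigl(\frac12+\frac N{4b}\Bigr)\|u^{(0)}-\uo\|_1\le0.51\,N^{1/4}\|u^{(0)}-\uo\|_1 .
\]
As $11\cdot0.51\cdot e^{1/50}<6$, we arrive at
\begin{equation}\label{eq:dbound}
\max_kd_k(T^ng)\le6N^{1/4}\|u^{(0)}-\uo\|_1\,e^{-n/\tau_N}.
\end{equation}
Now \eqref{eq:main} follows from Lemma \ref{lem:deficit}. Finally, \eqref{eq:mono} gives
\[
\sum_{j\ge n}\|T^{j+1}g-T^jg\|_1\le\sigma(T^ng)\le N\max_kd_k(T^ng).
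\]
So the flows converge at the stated rate. Their limit is optimal because $u_{g_\infty}=\uo$.
\end{proof}

\begin{remark}
We have not optimized the constant $72$, and for moderate $N$ a cruder argument gives a better number. By \eqref{eq:dS}, $d_k(Tg)\le\min\{k,N-k\}\|u_{Tg}-\uo\|_\infty$. Summing over $k$ and using Lemma \ref{lem:post} and \eqref{eq:mono}, we get $\sigma(Tg)\le\frac12N^2(\sigma(g)-\sigma(Tg))$. Thus $\sigma(Tg)\le\frac{N^2}{N^2+2}\sigma(g)$.
\end{remark}

The final rate depends only on the regions where the restored image is constant. A \emph{flat zone} is a connected component of the graph obtained by deleting all edges with $\grad\uo(e)\ne0$. If there are no such edges, Theorem \ref{thm:main} applies directly to each flat zone. Otherwise we have the following.

\begin{corollary}\label{cor:flat}
Let $m$ be the largest number of vertices in a flat zone, and let $\beta$ be the smallest nonzero value of $|\grad\uo|$. Let $n_0\ge1$ be such that the right-hand side of \eqref{eq:main} is less than $\beta/2$ for $n=n_0-1$. Then
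\[
\|u^{(n)}-\uo\|_\infty\le3m^{5/4}\beta\,e^{-(n-n_0)/\tau_m}\qquad\text{for all }n\ge n_0 .
\]
\end{corollary}
\begin{proof}
By \eqref{eq:dbound}, \eqref{eq:mono} and Lemma \ref{lem:deficit}, the error at every vertex is less than $\beta/2$ after each update from sweep $n_0$ on. Consider an edge joining $x$ and $y$ with $\uo(x)>\uo(y)$. The current value at $x$ then always exceeds that at $y$. By (U2), each update of this edge leaves $r(x\to y)=0$, and $g^*$ has the same property by \eqref{eq:kkt}. So after $n_0$ sweeps the flow agrees with $g^*$ on all such edges and no longer changes there.

Absorb these fixed flows into $u_0$. The iteration then splits into the same algorithm on each flat zone, with the inherited enumeration. By \eqref{eq:kkt}, the minimizer on a zone is the restriction of $\uo$. A zone with one vertex has error zero. On each other zone the initial $\ell^1$ error is at most $m\beta/2$. The claim follows from Theorem \ref{thm:main}, since $\tau_N$ increases with $N$.
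\end{proof}

\section{Worst-case examples}\label{sec:ex}
In this section $G$ is \emph{simple}, meaning that any two vertices are joined by at most one edge. Paths may ignore the directions of the edges. We place the classical slow mode of the Gauss--Seidel method \cite{Young} on a path in $G$, and choose the data so that the constraint freezes all other edges.

\subsection{A fixed enumeration}
\begin{theorem}\label{thm:lower}
Suppose that $G$ contains a path with $m\ge3$ vertices. For every enumeration and every $t>0$ there are $u_0$ and $g$ such that the largest flat zone has $m$ vertices, $u^{(0)}\ne\uo$, and
\[
u^{(n)}-\uo=\cos^{2n}(\pi/m)\,\bigl(u^{(0)}-\uo\bigr)\qquad\text{for all }n\ge0 .
\]
\end{theorem}
\begin{proof}
List the vertices as $x_1,\dots,x_N$, starting with the path, and let $a_k$ be the edge joining $x_k$ and $x_{k+1}$ for $1\le k<m$. Let $g^*$ vanish on these edges. On any other edge, joining $x_i$ and $x_j$ with $i<j$, define $g^*$ by $r_{g^*}(x_j\to x_i)=0$. Choose $u_0$ so that $u_{g^*}(x_j)=0$ for $j\le m$ and $u_{g^*}(x_j)=jt$ for $j>m$. Then \eqref{eq:kkt} holds, so $\uo=u_{g^*}$. The path forms one flat zone, and all other zones are single vertices.

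Put $c=\cos(\pi/m)$ and $s_k=\sin(k\pi/m)$, so that $s_{k-1}+s_{k+1}=2cs_k$. Let $h_1,\dots,h_{m-1}$ be nonnegative integers with $|h_{k+1}-h_k|=1$, and put
\[
y_k=t\,c^{h_k}s_k\quad(1\le k<m),\qquad y_0=y_m=0 .
\]
Let $g$ agree with $g^*$ off the path and satisfy $r_g(x_{k+1}\to x_k)=t+y_k$ on $a_k$. Then $u_g(x_k)=y_{k-1}-y_k\in[-t,t]$ for $k\le m$, and $u_g=\uo$ elsewhere. For $1\le k<m$,
\[
u_g(x_{k+1})-u_g(x_k)=2y_k-y_{k-1}-y_{k+1}\ge2y_k-t\,c^{h_k-1}(s_{k-1}+s_{k+1})=0 .
\]
So $u_g$ is nondecreasing along the whole list, and an update of an edge off the path changes nothing. The update of $a_k$ replaces $y_k$ by $(y_{k-1}+y_{k+1})/2\in[0,t]$. Hence it raises $h_k$ by $2$ if $h_k$ is a local minimum of $h$, and does nothing if $h_k$ is a local maximum.

Now take $h_{k+1}=h_k+1$ if $a_k$ precedes $a_{k+1}$ in the enumeration, and $h_{k+1}=h_k-1$ otherwise. We argue by induction over the updates of a sweep. When $a_k$ is reached, an earlier neighbour has been raised from $h_k-1$ to $h_k+1$, and a later neighbour is still at $h_k+1$. So $h_k$ is a local minimum and is raised by $2$. Every sweep therefore multiplies $y$, and hence $u_g-\uo$, by $c^2$.
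\end{proof}

The pixel grid has a Hamiltonian path, obtained by traversing its rows in alternating directions. Taking $m=N$ gives the lower bound in \eqref{eq:summary}. General $m$ shows that the leading constant in Corollary \ref{cor:flat} is optimal as well.

\subsection{Comparison with single sweeps and changing enumerations}
\begin{proposition}\label{prop:alt}
Suppose that $G$ has a Hamiltonian path and $N\ge3$. There are an enumeration, data and a nonoptimal flow with the following property. If the sweeps use this enumeration and its reverse in turn, then each sweep multiplies $\|u_g-\uo\|_2$ by exactly $\cos(\pi/N)$, and the dual gap $\|u_g\|_2^2-\|\uo\|_2^2$ by exactly $\cos^2(\pi/N)$.
\end{proposition}
\begin{proof}
Use the preceding construction with $m=N$, so that $\uo=0$. Enumerate the edges $a_k$ with odd $k$ before those with even $k$. Start with $h_k=1$ for odd $k$ and $h_k=0$ for even $k$. By the update rule found above, successive sweeps turn this pair of exponents into $(1,2)$, $(3,2)$, $(3,4)$, and so on.

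Grouping the terms of $\sum_ks_ks_{k+1}$ by their odd index, or by their even index, gives
\[
\sum_ks_ks_{k+1}=2c\sum_{k\text{ odd}}s_k^2=2c\sum_{k\text{ even}}s_k^2=:2cQ .
\]
If $y_k=ps_k$ for odd $k$ and $y_k=qs_k$ for even $k$, then
\[
\|u_g\|_2^2=2\sum_ky_k^2-2\sum_ky_ky_{k+1}=2Q\,(p^2+q^2-2cpq).
\]
Each sweep sends the current pair $(p,q)$ to $(cq,cp)$, and so multiplies this expression by $c^2$.
\end{proof}

The first sweep in this example is an ordinary application of $T$. A contraction factor for the dual gap that holds for every sweep and enumeration is therefore at least $\cos^2(\pi/N)$. Iterating it certifies at best the decay $\cos^n(\pi/N)=\exp(-(1+o(1))\pi^2n/(2N^2))$ of the error, which has half the exponent of Theorem \ref{thm:main}. The example also shows that the theorem is false for large $N$ if the enumeration may change between sweeps.

\section{Conclusion}\label{sec:con}
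In the worst case over graphs with $N$ vertices, the algorithm of \cite{NSAB} needs $(1+o(1))N^2/\pi^2$ sweeps in the long run for each reduction of the error by the factor $e$. The upper bound does not depend on the degrees, the number of edges, the enumeration or the data. On the pixel grid no fixed enumeration has a better worst case, and for a given image $N$ may eventually be replaced by the size of the largest flat zone. It remains open whether $\rho\le\cos^2(\pi/N)$ holds exactly for every graph.

\begin{thebibliography}{99}
\bibitem{Cha} A. Chambolle, \emph{An algorithm for total variation minimization and applications}, J. Math. Imaging Vision 20 (2004), 89--97.
\bibitem{DR} B. Dutta and D. Ray, \emph{A concept of egalitarianism under participation constraints}, Econometrica 57 (1989), 615--635.
\bibitem{ENV} A. Ene, H. L. Nguyen and L. A. V\'egh, \emph{Decomposable submodular function minimization: discrete and continuous}, NIPS 2017, arXiv:1703.01830.
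\bibitem{Fuj} S. Fujishige, \emph{Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. 5 (1980), 186--196.
\bibitem{GI} E. Gladin and E. Ibodova, \emph{Boundary geometry and global rates of cyclic coordinate descent for SVM duals}, arXiv:2609.39240.
\bibitem{HL} R. A. Holley and T. M. Liggett, \emph{Ergodic theorems for weakly interacting infinite systems and the voter model}, Ann. Probab. 3 (1975), 643--663.
\bibitem{KSS} C. Kirisits, O. Scherzer and E. Setterqvist, \emph{Invariant $\varphi$-minimal sets and total variation denoising on graphs}, SIAM J. Imaging Sci. 12 (2019), 1643--1668.
\bibitem{LM} P. Li and O. Milenkovic, \emph{Revisiting decomposable submodular function minimization with incidence relations}, NeurIPS 2018, arXiv:1803.03851.
\bibitem{LS} L. Lov\'asz and M. Simonovits, \emph{The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume}, FOCS 1990, 346--354.
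\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{On the convergence of the coordinate descent method for convex differentiable minimization}, J. Optim. Theory Appl. 72 (1992), 7--35.
\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
\bibitem{MP} B. Morris and Y. Peres, \emph{Evolving sets, mixing and heat kernel bounds}, Probab. Theory Related Fields 133 (2005), 245--266.
\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, \emph{On distributed averaging algorithms and quantization effects}, IEEE Trans. Automat. Control 54 (2009), 2506--2517.
\bibitem{NJJ} R. Nishihara, S. Jegelka and M. I. Jordan, \emph{On the convergence rate of decomposable submodular function minimization}, NIPS 2014, arXiv:1406.6474.
\bibitem{NSAB} J. Niyobuhungiro, E. Setterqvist, F. \AA str\"om and G. Baravdish, \emph{Iterative TV minimization on the graph}, arXiv:1911.11551.
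\bibitem{Park} J. Park, \emph{A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization}, arXiv:2612.49630.
\bibitem{ROF} L. I. Rudin, S. Osher and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Physica D 60 (1992), 259--268.
\bibitem{WL} P.-W. Wang and C.-J. Lin, \emph{Iteration complexity of feasible descent methods for convex optimization}, J. Mach. Learn. Res. 15 (2014), 1523--1548.
\bibitem{Ye} Z. Ye, T. M\"ollenhoff, T. Wu and D. Cremers, \emph{Optimization of graph total variation via active-set-based combinatorial reconditioning}, arXiv:2002.12236.
\bibitem{Young} D. Young, \emph{Iterative methods for solving partial difference equations of elliptic type}, Trans. Amer. Math. Soc. 76 (1954), 92--111.
\end{thebibliography}
\end{document}
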